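# Global optimization of stochastic programs with log-concave technology matrix, fixed integer recourse and tradable tenders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage stochastic programs with complete mixed-integer recourse whose technology matrix and right-hand side are jointly log-concave. The first stage is convex, has arbitrary dimension $m$, and may buy or sell the second-stage resources in advance at linear prices. For every fixed rational second stage and every fixed $\varepsilon>0$, a randomized algorithm finds a solution within absolute error $\varepsilon$ of the global optimum. Given the first two moments of the data, it needs $(mR)^\gamma$ samples, operations and convex minimizations. Here $R$ bounds the directional standard deviations of the second-stage right-hand side and their reciprocals, and $\gamma$ depends on neither $m$ nor $R$.

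The proof covers the first-stage space by polynomially many convex sets, on each of which the law of the centred tender is almost determined up to a normal convolution factor. Without advance trading, or without log-concavity, the same task is NP-hard.

*Keywords:* Stochastic integer programming; Random technology matrix; Global optimization; Log-concave measures; Cumulants; Proximity

## 1. Introduction

Let $z$ be a random vector in $\mathbb R^s$ and $A$ a random $s\times m$ matrix, with joint distribution $\mu$. We study the program

$$\mathrm P(\mu)\qquad \inf\{f(x)+p^Tt+\mathbb E\,\Phi(z-Ax-t):\ x\in C,\ t\in\mathbb R^s\},$$

where

$$\Phi(b)=\min\{q^Ty:\ Wy=b,\ y\ge0,\ y_i\in\mathbb Z\text{ for }i\in\mathcal I\}.\tag{1.1}$$

The matrix $W$ is rational, $C\subset\mathbb R^m$ is nonempty, compact and convex, and $f:\mathbb R^m\to\mathbb R$ is convex.

This is the model of Schultz [24] with a convex first stage that contains $s$ unrestricted deterministic activities $t$. One may think of $x$ as the levels of many activities with uncertain yields and of $Ax$ as their total output, the *tender*. Then $t$ is a purchase or sale at forward prices $p$, and $y$ is a correction in indivisible units.

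Schultz asked how much the expectation smooths the discontinuous function $\Phi$. He proved continuity and stability, partly in order to justify approximate solution, and observed that convexity cannot be expected. We ask whether the smoothing is nevertheless strong enough to make global optimization tractable.

For deterministic $A$, the nonconvexity involves only the $s$ coordinates of $Ax+t$, which can be enumerated on a grid when $s$ is fixed. For random $A$, the cost depends on the whole law of $Ax$, and all $m$ dimensions take part even if $s=1$.

As an example, take $\Phi(b)=\operatorname{dist}(b,\mathbb Z)$ and $p=z=0$, and let $A$ have independent entries, uniform on $[-\frac12,\frac12]$. After minimization over $t$, the recourse cost is $0$ at the origin and $\frac14$ at $e_j$ and at $2e_j$. So it is nonconvex along every axis. At $x=m^{-1/2}(1,\dots,1)$ the tender has the same mean and variance as at $e_j$, but the cost tends to about $0.211$ as $m\to\infty$. The linear relaxation is identically zero.

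Our main result, Theorem 5.1, treats log-concave data with arbitrary dependence. Suppose that recourse is complete, that $p$ is dual feasible, and that the covariance of $z-Ax$ lies between $R^{-2}I$ and $R^2I$ on $C$. For a fixed second stage and fixed $\varepsilon$, problem $\mathrm P(\mu)$ is then solved within $\varepsilon$ by $(mR)^\gamma$ convex minimizations. The error is absolute, although the recourse cost can be of order $R$, and $\gamma$ does not depend on $R$. Thus the algorithm resolves the bounded contribution of integrality at every scale of the noise.

The general exact methods [1,9,25] use enumeration or branching and have no polynomial bound in $m$. The parameterized algorithms [11,14,18] treat the number of first-stage variables as a parameter. Convex approximations [4,23] allow large $m$, but their error bounds are dictated by the distribution and cannot be prescribed. Approximate rotational invariance is exploited for continuous recourse in [2]. Approximation schemes for related objectives are known for independent coefficients in stochastic knapsack problems [12], and for normal vectors in learning theory [13,26]. We know of no earlier scheme for integer recourse with a random technology matrix that is polynomial in $m$.

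Several tools are borrowed. The dimension-free Poincaré inequality for log-concave measures was proved recently [3,5]. Appell polynomials are combined with Poincaré inequalities in [19,21], and appear with cumulant bounds in [3,5]. Random contractions of tensors are used in [22], and covering numbers for norm optimization in [8]. Our covering argument is Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [20]. Proposition 4.1 adapts the proximity arguments of [10,11,18].

Section 2 states the assumptions and the quoted results. Section 3 describes how the law of the tender depends on $x$. Section 4 shows that large shifts of $\Phi$ can be replaced by bounded ones. Section 5 combines the two and proves the hardness results.

## 2. Prerequisites

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the spectral norm. The letter $c$ denotes positive constants that depend only on $(W,q,\mathcal I)$ and may change between occurrences. In purely probabilistic statements they depend only on $s$.

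Let $R\ge2$. Our assumptions are the following.

**(A1)** $W^Tp\le q$.

**(A2)** The program in (1.1) is feasible for every $b\in\mathbb R^s$.

**(A3)** $z=z'+\zeta$, where $(z',A)$ is log-concave, possibly degenerate. The vector $\zeta$ is independent of $(z',A)$, with $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^2\le R^2$.

**(A4)** $V(x):=\operatorname{Cov}(z'-Ax)$ satisfies $R^{-2}I\preceq V(x)\preceq R^2I$ for all $x\in C$.

The summand $\zeta$ may be zero, or may model a discrete demand. The lower bound in (A4) holds if $\mathbb E\operatorname{Cov}(z'\mid A)\succeq R^{-2}I$. It plays the role of the conditional density assumption in [24].

By (A3) we can write

$$z'-Ax=\bar b(x)+U(x)^T\xi,\qquad V(x)=U(x)^TU(x).$$

Here $\xi$ is a log-concave vector in $\mathbb R^n$, $n\le(m+1)s$, which is *isotropic*: it has mean zero and covariance $I$. The maps $\bar b$ and $U:\mathbb R^m\to\mathbb R^{n\times s}$ are affine.

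**The value function.** Under (A1) and (A2), $\Pi=\{u:W^Tu\le q\}$ is a nonempty polytope. Let $J$ be its number of vertices and $\alpha$ its diameter. The linear relaxation of (1.1) has the value $\Phi_0(b)=\max_{u\in\Pi}u^Tb$.

The function $\Phi$ is finite and lower semicontinuous, and $|\Phi(b)-\Phi(b')|\le c|b-b'|+c$ (see [6] and [24, Section 2]). Rounding down an optimal solution of the relaxation therefore gives a constant $\beta$ with

$$0\le\psi:=\Phi-\Phi_0\le\beta .$$

For a vertex $u$ of $\Pi$ put

$$D_u(b)=\Phi_0(b)-u^Tb,\qquad \Phi_u(b)=\Phi(b)-u^Tb=D_u(b)+\psi(b).$$

Then $D_u$ is nonnegative, convex and $\alpha$-Lipschitz. The function $\Phi_u$ is the value function for the reduced costs $q-W^Tu\ge0$.

**Log-concave measures.** Log-concavity is preserved by products, affine images and restriction to convex sets. An absolutely continuous log-concave measure has a log-concave density [7].

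A centred log-concave vector in $\mathbb R^s$ with covariance between $\frac12I$ and $I$ has a density at most $ce^{-|y|/c}$ [16, Theorem 2]. Any log-concave function $g$ obeying this bound is unimodal on lines, so

$$\int|g(y+w)-g(y)|\,dy\le2|w|\int_{w^\perp}\sup_{\lambda\in\mathbb R}g(y+\lambda w)\,dy\le c|w|.\tag{2.1}$$

Under (A4), rescaling gives two facts for $x\in C$. The one-dimensional marginals of $\zeta+U(x)^T\xi$ have densities at most $cR$. A translation by $w$ changes its law by at most $cR|w|$ in total variation.

The next statement is the former Kannan–Lovász–Simonovits conjecture. The proof in [5] uses a criterion of Song and Zhang, who also obtained the result.

**Proposition 2.1** (Bizeul, Klartag and Lehec [5]; see also [3]). *There is a universal $K\ge1$ such that $\operatorname{Var}g(\xi)\le K^2\,\mathbb E|\nabla g(\xi)|^2$ for every isotropic log-concave $\xi$ and every locally Lipschitz, square-integrable $g$.*

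**Proposition 2.2** (Tropp [27, Theorem 4.1.1]). *For $n_1\times n_2$ matrices $M_i$ and independent standard normal $g_i$,*

$$\mathbb E\Big\|\sum_i g_iM_i\Big\|\le\sqrt{2\log(n_1+n_2)}\ \max\Big\{\Big\|\sum_iM_iM_i^T\Big\|,\Big\|\sum_iM_i^TM_i\Big\|\Big\}^{1/2}.$$

**Proposition 2.3** (van der Vaart [28, Example 19.7, Corollary 19.35]). *Let $h(a)$ be a random function on the ball $|a|\le r$ in $\mathbb R^k$, with random Lipschitz constant $L$. Estimate $\mathbb E[h(a)-h(0)]$ by an average of $n_0$ independent copies. The expected supremum of the error over the ball is at most a universal constant times $r\sqrt{k\,\mathbb EL^2/n_0}$.*

## 3. Structure of the distribution of the tender

Let $\xi$ be isotropic and log-concave in $\mathbb R^n$. The function $\Lambda(v)=\log\mathbb Ee^{v^T\xi}$ is analytic near $0$. Its $k$th derivative at $0$ is the cumulant tensor $\kappa_k$.

A *flattening* of a symmetric tensor of order $a+b$, where $a,b\ge1$, is its arrangement as an $n^a\times n^b$ matrix.

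**Proposition 3.1.** *Every flattening of $\kappa_k$ has spectral norm at most $k!K^k$.*

**Proof.** For a tensor $T$ of order $a$ define the Appell polynomial

$$P_T(y)=\big\langle T,\nabla_v^a\,e^{v^Ty-\Lambda(v)}\big|_{v=0}\big\rangle .$$

It depends only on the symmetrization of $T$, and $\mathbb EP_T(\xi)=0$ if $a\ge1$. For symmetric $T$ we have $\partial_iP_T=aP_{T(e_i)}$, where $T(e_i)$ denotes contraction in one index. Proposition 2.1 and induction on $a$ give

$$\mathbb EP_T(\xi)^2\le(a!K^a)^2|T|^2 .$$

Hence the matrix $H_{ab}$ of the bilinear form $(T,T')\mapsto\mathbb E[P_T(\xi)P_{T'}(\xi)]/(a!b!)$, on tensors of orders $a$ and $b$, has norm at most $K^{a+b}$.

Expanding $\mathbb E[e^{v^T\xi-\Lambda(v)}e^{w^T\xi-\Lambda(w)}]$ near the origin yields

$$\Lambda(v+w)-\Lambda(v)-\Lambda(w)=\log\Big(1+\sum_{a,b\ge1}\langle v^{\otimes a},H_{ab}w^{\otimes b}\rangle\Big).$$

Compare the terms of bidegree $(a,b)$, with $a+b=k$. On the left, their matrix is the flattening of $\kappa_k/(a!b!)$. On the right, it is a sum of products

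$$\frac{(-1)^{j-1}}j\,H_{a_1b_1}\otimes\dots\otimes H_{a_jb_j},$$

one for each pair of compositions of $a$ and $b$ into the same number $j$ of positive parts.

Tensor powers span the symmetric tensors. So the two matrices agree after orthogonal projection onto symmetric tensors on both sides. Each product has norm at most $K^k$, and the number of products is

$$\sum_j\binom{a-1}{j-1}\binom{b-1}{j-1}=\binom{k-2}{a-1}\le\frac{k!}{a!\,b!}.\qquad\square$$

Let $S\in\mathbb R^{n\times s}$ have orthonormal columns, and let $T_k$ be a symmetric tensor of order $k$ for $3\le k\le d$. Regard the contraction $T_k(w)$ as an $n\times n^{k-2}$ matrix. For $U\in\mathbb R^{n\times s}$ with columns $w_1,\dots,w_s$, define the seminorm

$$N(U)=\max_{1\le j\le s}\max\big\{|S^Tw_j|,\ \|T_3(w_j)\|,\dots,\|T_d(w_j)\|\big\}.\tag{3.1}$$

**Proposition 3.2.** *Suppose that all flattenings of $T_k$ have norm at most $k!K^k+1$ for $3\le k\le d$. Let $\Gamma$ be an $n\times s$ matrix of independent standard normal entries. There is $c_0=c_0(s,d)$ such that, for every $\eta>0$, the matrix $M=\eta\Gamma/(2c_0\sqrt{\log 2n})$ satisfies*

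$$\Pr\big(N(U-M)\le\eta\big)\ge\tfrac12(2n)^{-2sc_0^2/\eta^2}\qquad\text{whenever }\|U\|\le1 .\tag{3.2}$$

*Moreover, $\{\|U\|\le1\}$ is covered by at most $2(2n)^{2sc_0^2/\eta^2}$ balls of $N$-radius $2\eta$.*

**Proof.** Put $M_i=T_k(e_i)$. The sums $\sum M_iM_i^T$ and $\sum M_i^TM_i$ are Gram matrices of the flattenings of types $(1,k-1)$ and $(2,k-2)$. Bound the maxima in (3.1) by sums and apply Proposition 2.2. This gives $\mathbb EN(\Gamma)\le c_0\sqrt{\log2n}$. By Markov's inequality, $\Pr(N(M)\le\eta)\ge\frac12$.

For a symmetric Borel set $\mathcal K$ and a fixed matrix $Z$,

$$\Pr(\Gamma\in Z+\mathcal K)=e^{-|Z|^2/2}\,\mathbb E\big[\cosh\langle Z,\Gamma\rangle\,\mathbf 1_{\mathcal K}(\Gamma)\big]\ge e^{-|Z|^2/2}\Pr(\Gamma\in\mathcal K).$$

Since $|U|^2\le s$, rescaling proves (3.2).

Finally, take points of $\{\|U\|\le1\}$ with mutual $N$-distances greater than $2\eta$. Their $\eta$-balls are disjoint, so (3.2) bounds their number. A maximal family gives the covering. $\square$

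We now pass from cumulants to discontinuous integrands. A *$J$-polyhedron* is an intersection of at most $J$ closed halfspaces in $\mathbb R^s$.

**Lemma 3.3.** *For given $s$, $J$ and $\delta>0$ there are $d\ge3$ and $\eta_0>0$ with the following property. Let $Z=(Z_1,Z_2)$ and $Z'=(Z_1',Z_2')$ be centred log-concave vectors in $\mathbb R^s\times\mathbb R^s$. Suppose that each of the four blocks has covariance between $\frac12I$ and $I$, and that corresponding joint cumulants of order at most $d$ differ by at most $\eta_0$. Then*

$$|\mathbb E\,\mathbf 1_P(Z_1)h(Z_2)-\mathbb E\,\mathbf 1_P(Z_1')h(Z_2')|\le\delta$$

*for every $J$-polyhedron $P$ and every Borel function $h$ with $|h|\le1$.*

**Proof.** The measure $\Pr(Z_1\in P,\ Z_2\in\cdot)$ is log-concave and is dominated by the law of $Z_2$. Its density therefore satisfies (2.1). Replacing $h$ by its average over balls of radius $r\le1$ changes the expectation by at most $cr$. The new function is $(c/r)$-Lipschitz.

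Next replace the indicator of each halfspace defining $P$ by a linear ramp of width $r$. The one-dimensional marginals of $Z_1$ have bounded densities, so this costs at most $cJr$. The same estimates hold for $Z'$. Thus the difference in question is at most

$$cJr+cJr^{-1}d_{BL}(Z,Z'),$$

where $d_{BL}$ is the bounded Lipschitz distance. Choose $r$ so that the first term is at most $\delta/2$.

It remains to show that $d_{BL}(Z,Z')$ is uniformly small when $d$ is large and $\eta_0$ is small. Otherwise there are admissible pairs $Z^{(k)},Z'^{(k)}$ whose cumulants up to order $k$ differ by at most $1/k$, and whose distances stay bounded away from zero.

These vectors have a uniformly bounded exponential moment. Along a subsequence, both sequences converge weakly and with all moments. The two limits have equal cumulants and a finite exponential moment, so they coincide. This is a contradiction. $\square$

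**Theorem 3.4.** *For given $s$, $J$ and $\delta>0$ there are $d\ge3$ and $\eta\in(0,\frac12]$ such that the following holds for every $n$, every isotropic log-concave $\xi$ in $\mathbb R^n$ and every $S$. Define $N$ by (3.1) with $T_k=\kappa_k$. Suppose that*

$$(1-\eta)I\preceq U^TU\preceq I,\qquad\|U'\|\le1,\qquad N(U-U')\le\eta .$$

*Let $\omega$ be centred normal with covariance $I-U'^TU'$ and independent of $\xi$. Then*

$$\big|\mathbb E\,\mathbf 1_P(S^T\xi)\,[\,h(U^T\xi)-h(U'^T\xi+\omega)\,]\big|\le\delta$$

*for every $J$-polyhedron $P$ and every Borel function $h$ with $|h|\le1$.*

**Proof.** Apply Lemma 3.3 to $Z=(S^T\xi,U^T\xi)$ and $Z'=(S^T\xi,U'^T\xi+\omega)$. Both are centred and log-concave, their blocks have admissible covariances, and their covariance matrices differ entrywise by at most $\eta$.

For $k\ge3$, the joint cumulants of $Z$ are the values of $\kappa_k$ on $k$ columns of $(S,U)$. Those of $Z'$ are its values on the corresponding columns of $(S,U')$, because $\omega$ contributes nothing.

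All these columns have length at most one. Exchanging a column $w$ for its counterpart $w'$ thus changes the value by at most $\|\kappa_k(w-w')\|\le\eta$. So the cumulants differ by at most $d\eta$, and $\eta=\min\{\frac12,\eta_0/d\}$ suffices. $\square$

To apply the theorem at every scale, we enumerate normalizations. Let $\mathcal B$ be the set of $s\times s$ matrices whose entries are multiples of $\eta/(4sR)$ in $[-2R,2R]$. It has at most $(cR^2/\eta)^{s^2}$ elements.

For $x\in C$, round $(1-\eta/4)V(x)^{-1/2}$ to a nearest $B\in\mathcal B$. By (A4), $\|V(x)^{1/2}B-(1-\eta/4)I\|\le\eta/8$. Consequently

$$(1-\eta)I\preceq B^TV(x)B,\qquad\|U(x)B\|\le1-\eta/8 .\tag{3.3}$$

**Corollary 3.5.** *Assume (A3) and (A4), and let $\delta>0$. Convexity of $C$ is not required. For some $\gamma=\gamma(s,\delta)$ there are at most $(mR)^\gamma$ closed convex sets $C_j\subset\mathbb R^m$, with matrices $V_j\preceq2R^2I$ and probability measures $\nu_j$, such that:*

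(i) *If $x\in C_j$, then $V(x)\preceq V_j$. The law of $U(x)^T\xi$, convolved with the centred normal law of covariance $V_j-V(x)$, is within $\delta$ of $\nu_j$ in total variation.*

(ii) *Every $x\in C$ belongs to some $C_j$ for which the law of $U(x)^T\xi$ itself is within $2\delta$ of $\nu_j$.*

**Proof.** Use Theorem 3.4 with any $S$ and $P=\mathbb R^s$. By Proposition 3.2, cover $\{\|U\|\le1\}$ with polynomially many $N$-balls $\mathcal K$ of radius $\eta/2$. For each ball and each $B\in\mathcal B$, form the set

$$\{x:\ \|U(x)B\|\le1,\ U(x)B\in\mathcal K\}.$$

Keep it as $C_j$ if it contains some $x_j\in C$ satisfying (3.3). Let $V_j=(BB^T)^{-1}$, and let $\nu_j$ be the law of $U(x_j)^T\xi$. By (3.3), $V_j\preceq2V(x_j)$.

The theorem with $U=U(x_j)B$ and $U'=U(x)B$ gives (i). For (ii), choose $B$ satisfying (3.3) at $x$ and a ball containing $U(x)B$. Combine (i) with the theorem for $U=U'=U(x)B$. $\square$

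## 4. Shifts of the value function

Corollary 3.5 shows why advance trading matters. Adding independent normal noise to the tender amounts to choosing $t$ at random, and some realization of $t$ is at least as good as the average.

This does not yet give an exponent independent of $R$. The function $\Phi$ is unbounded, so an error in total variation is magnified by the scale of the tender. We therefore split off a bounded part of $\Phi$ and show that only bounded shifts are needed. The essential point is that one shift serves all relevant right-hand sides at once.

**Proposition 4.1.** *Assume (A2). For $r\ge0$ let $\Phi^r$ be the value function (1.1) with cost vector $r$. There is a constant $c_W$, depending only on $W$, such that for every $h\ge1$ and $t\in\mathbb R^s$ there is $t'$ with $|t'|\le c_Wh$ and*

$$\Phi^r(Wy^0+t')\le\Phi^r(Wy^0+t)$$

*for all $r\ge0$ and all real $y^0\ge0$ that satisfy $y_i^0\le h$ whenever $r_i>0$.*

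**Proof.** Write $a\sqsubseteq e$ if $a_ie_i\ge0$ and $|a_i|\le|e_i|$ for all $i$. By (A2), $W$ has rank $s$. Let $L$ be its number of bases. For a basis $\sigma$, let $\pi_\sigma t$ be the basic solution of $Wy=t$, without sign restrictions.

The hyperplanes $\{t:(\pi_\sigma t)_i=0\}$, $i\in\sigma$, divide $\mathbb R^s$ into finitely many closed pointed rational cones. Every $\pi_\sigma$ maps each of these cones into a closed orthant. Fix finitely many generators for each cone, scaled so that their images under all $\pi_\sigma$ are integral.

Write $t=\sum_l\lambda_lg_l$ with $\lambda_l\ge0$, using the generators of one cone. We claim that if $\lambda_l>Lh$, then for all admissible $r$ and $y^0$,

$$\Phi^r(Wy^0+t-g_l)\le\Phi^r(Wy^0+t).\tag{4.1}$$

Let $y$ be feasible in (1.1) for $Wy^0+t$, and put $e=y-y^0$. Consider the polyhedron of solutions of $We'=t$ in which each $e'_i$ is zero or has the sign of $e_i$. It is pointed, and its vertices are among the $L$ vectors $\pi_\sigma t$.

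Its element $e$ is a convex combination of vertices plus a recession direction, all in the same orthant. Some vertex has weight at least $1/L$, so $\pi_\sigma t/L\sqsubseteq e$ for some $\sigma$. The integral vector $a=\pi_\sigma g_l$ satisfies $\lambda_la\sqsubseteq\pi_\sigma t$. Hence

$$(\lambda_l/L)\,a\sqsubseteq e .$$

Since $\lambda_l/L>1$, the vector $y-a$ lies coordinatewise between $y$ and $y^0$. It is therefore feasible in (1.1) for $Wy^0+t-g_l$.

If $r_i>0$ and $a_i<0$, then $e_i\le-\lambda_l/L<-h$. This would give $y_i=y_i^0+e_i<0$. So $r^Ta\ge0$, which proves (4.1).

Repeat the step until all coefficients are at most $Lh$. The resulting $t'$ depends only on $t$ and $h$. $\square$

**Proposition 4.2.** *Assume (A1) and (A2), and let $\varepsilon>0$. There are $\rho\ge1$ and a convex, nondecreasing, piecewise linear, $1$-Lipschitz function $\chi:[0,\infty)\to[0,\infty)$ such that the functions*

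$$\Theta_u=\Phi_u-\chi\circ D_u,\qquad u\text{ a vertex of }\Pi,$$

*have the following properties.*

(i) $0\le\Theta_u\le\rho$.

(ii) *For every $t\in\mathbb R^s$ there are $t_1,\dots,t_k$ of length at most $\rho$ such that, for all vertices $u$ and all $b\in\mathbb R^s$,*

$$\frac1k\sum_{j=1}^k\Phi_u(b+t_j)\le\chi(D_u(b))+\varepsilon D_u(b)+\Theta_u(b+t).\tag{4.2}$$

**Proof.** Let $h\ge1$, $r=q-W^Tu$ and $D_u(b)\le h$. An optimal solution $y^0$ of the relaxation at $b$ satisfies $r^Ty^0=D_u(b)\le h$. Only finitely many positive reduced costs occur at vertices, so $y_i^0\le ch$ whenever $r_i>0$.

Proposition 4.1 thus gives a constant $c_1$ and a shift $t'=t'(t,h)$ with $|t'|\le c_1h$ such that

$$\Phi_u(b+t')\le\Phi_u(b+t)\qquad\text{whenever }D_u(b)\le h .\tag{4.3}$$

Put $c_2=1+\alpha c_1+\beta$ and $H=c_2h$. We claim that for all $u$ and $b$,

$$\Phi_u(b+t')\le(D_u(b)-H)_++\min\{D_u(b+t),H\}+\psi(b+t)+2H\,\mathbf 1_{\{D_u(b)>h\}} .\tag{4.4}$$

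In all cases $\Phi_u(b+t')\le D_u(b)+\alpha c_1h+\beta$. If $D_u(b)\le h$, this bound is at most $H$. Together with (4.3) it gives

$$\Phi_u(b+t')\le\min\{\Phi_u(b+t),H\}\le\min\{D_u(b+t),H\}+\psi(b+t).$$

If $D_u(b)>h$, the bound is at most $D_u(b)+H\le(D_u(b)-H)_++2H$. This proves (4.4).

Now let $k=\lceil4c_2/\varepsilon\rceil$, $t_j=t'(t,2^j)$ and

$$\chi(a)=\frac1k\sum_{j=1}^k(a-c_22^j)_+ .$$

Then $\Theta_u=\psi+\frac1k\sum_j\min\{D_u,c_22^j\}$. So (i) holds and $|t_j|\le\rho$ for $\rho=(c_1+c_2)2^k+\beta$.

Average (4.4) over $h=2,4,\dots,2^k$. Since $\sum_j2^j\mathbf 1_{\{a>2^j\}}\le2a$ for $a\ge0$, the last term contributes at most $4c_2D_u(b)/k\le\varepsilon D_u(b)$. This is (4.2). $\square$

## 5. Global optimization

The algorithm receives $p$, $R$, the mean and covariance of $(z',A)$, and independent samples of $(z',A,\zeta)$. We count real arithmetic, matrix factorizations, draws of normal variables and evaluations of $f$ and $\Phi$ as operations.

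A *convex minimization* minimizes $f$ plus an explicit convex function over the product of $C$ and a ball in $\mathbb R^s$, to accuracy inverse polynomial in $mR$. The added function has polynomial size and is built from affine functions, maxima and spectral norms. If $C$ is an explicitly given polytope and $f$ is linear, this is a semidefinite program.

**Theorem 5.1.** *Fix $(W,q,\mathcal I)$ and $\varepsilon>0$. There are a constant $\gamma$ and a randomized algorithm with the following property. For every $m$ and every instance of $\mathrm P(\mu)$ satisfying (A1)–(A4), it uses at most $(mR)^\gamma$ samples, operations and convex minimizations. With probability at least $\frac34$, it returns $(x,t)\in C\times\mathbb R^s$ whose cost exceeds the infimum by at most $\varepsilon$.*

**Proof.** We assume $\varepsilon\le\frac12$ and obtain the error $(\beta+10)\varepsilon$. Rescaling $\varepsilon$ then gives the assertion.

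Take $\chi$ and $\rho$ from Proposition 4.2. Take $d$ and $\eta$ from Theorem 3.4 with $\delta=\varepsilon/(J\rho)$. These depend only on the second stage and on $\varepsilon$.

*Step 1: normalization.* Substitute $\tau=\bar b(x)-t$. Replace $q$ by $q-W^Tp$ and $f$ by $f+p^T\bar b$. This translates $\Pi$ and leaves $\alpha$, $\beta$ and the functions $D_u$, $\Phi_u$ unchanged. So we may assume $p=0$, with constants independent of the original $p$.

Now $q\ge0$, $\Phi\ge0$, and all elements of $\Pi$ have length at most $\alpha$. For $v=(x,\tau)$ put

$$Y(v)=\tau+\zeta+U(x)^T\xi,\qquad F(v)=f(x)+\mathbb E\Phi(Y(v)),\qquad F_0(v)=f(x)+\mathbb E\Phi_0(Y(v)).$$

We have to approach $\varphi=\inf F$, which is finite.

First we bound $\tau$. Let $Z=\zeta+U(x)^T\xi$. By (A2), every $b$ equals $Wy^0$ for some $y^0\ge0$ with $|y^0|\le c|b|$. For $h\ge1$, Proposition 4.1 with $r=q$ gives $\tau'$ with $|\tau'|\le ch$ such that $\Phi(Z+\tau')\le\Phi(Z+\tau)$ on $\{|Z|\le h\}$. On the complement, $\Phi(Z+\tau')\le c|Z|$. Hence

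$$F(x,\tau')\le F(x,\tau)+cR^2/h .$$

Put $R_1=c(R^2+\rho)/\varepsilon$ with $c\ge\beta+2$ large enough. Then there is $v^*=(x^*,\tau^*)$ with $|\tau^*|\le R_1$ and $F(v^*)\le\varphi+2\varepsilon$.

Let $X=C\times\{|\tau|\le2R_1\}$ and $\varphi_0=\min_XF_0$. Since $\varphi\le\varphi_0+\beta$,

$$F(v^*)\le\varphi_0+\beta+1 .\tag{5.1}$$

*Step 2: prices from the linear relaxation.* Let $\theta$ be a sufficiently small constant multiple of $R_1^{-6}$. Compute $v_0=(x_0,\tau_0)\in X$ with $F_0(v_0)\le\varphi_0+\theta/2$.

Let $u$ be the random vertex of $\Pi$ that maximizes $u^TY(v_0)$. It is almost surely unique and stays fixed from now on. Define

$$\ell(v)=f(x)+\mathbb E\,u^TY(v),\qquad D(v)=D_u(Y(v)).$$

The function $\ell$ is convex, $F_0=\ell+\mathbb ED$, and $D(v_0)=0$. We claim that

$$\ell(v)\ge\varphi_0-1\qquad\text{for all }v\in X.\tag{5.2}$$

Put $v_\theta=(1-\theta)v_0+\theta v$ and $\Delta=Y(v)-Y(v_0)$, so that $\mathbb E|\Delta|^2\le cR_1^2$. We have $D(v_\theta)\le\alpha\theta|\Delta|$.

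Moreover, $D(v_\theta)=0$ unless $Y(v_0)$ lies within distance $\theta|\Delta|$ of a hyperplane $(u'-u'')^\perp$, where $u'\ne u''$ are vertices. This event has probability at most

$$\Pr(|\Delta|>\theta^{-1/2})+cR\sqrt\theta\le cR_1^2\theta+cR\sqrt\theta .$$

The Cauchy–Schwarz inequality and the choice of $\theta$ give $\mathbb ED(v_\theta)\le\theta/2$. Therefore

$$\varphi_0\le F_0(v_\theta)\le(1-\theta)(\varphi_0+\theta/2)+\theta\ell(v)+\theta/2,$$

which implies (5.2).

Now apply (5.2) at $v^*$ and at the points $(x^*,\tau^*+w)$ with $|w|\le R_1$. Together with (5.1) this gives

$$\mathbb ED(v^*)\le\beta+2,\qquad|\mathbb Eu|\le(\beta+2)/R_1\le\varepsilon/\rho .\tag{5.3}$$

*Step 3: a convex surrogate.* The function

$$G(v)=\ell(v)+\mathbb E[\chi(D(v))+\varepsilon D(v)]$$

is convex, and $G(v)+\mathbb E\Theta_u(Y(v))=F(v)+\varepsilon\mathbb ED(v)$. By (5.3),

$$G(v^*)+\mathbb E\Theta_u(Y(v^*))\le F(v^*)+(\beta+2)\varepsilon .\tag{5.4}$$

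For any $v=(x,\tau)$ and $t'$ we also have

$$F(x,\tau+t')=\ell(v)+(\mathbb Eu)^Tt'+\mathbb E\Phi_u(Y(v)+t').$$

Take expectations in (4.2) with $b=Y(v)$ and use (5.3). This yields

$$\inf_{|t'|\le\rho}F(x,\tau+t')\le G(v)+\mathbb E\Theta_u(Y(v)+t)+\varepsilon\qquad\text{for every }t\in\mathbb R^s .\tag{5.5}$$

*Step 4: the convex subproblems.* Put $S=U(x_0)V(x_0)^{-1/2}$. Compute symmetric estimates $\hat\kappa_k$ with $|\hat\kappa_k-\kappa_k|\le\eta/4$ for $3\le k\le d$. Let $N$ and $\hat N$ be the seminorms (3.1) formed with the true and the estimated tensors.

By Proposition 3.1, Proposition 3.2 applies to $\hat N$. Use it with $\eta/8$ in place of $\eta$, and draw independent copies of $M$. Polynomially many draws ensure that, with probability at least $\frac{19}{20}$, one of them satisfies

$$\hat N(U(x^*)B-M)\le\eta/8,\tag{5.6}$$

where $B\in\mathcal B$ is a fixed matrix satisfying (3.3) at $x^*$.

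For every $B\in\mathcal B$ and every drawn $M$, compute an $\varepsilon$-minimizer on $X$ of the convex function

$$G(v)+\frac{8(2\beta+4)}\eta\Big[\big(\|U(x)B\|-1+\tfrac\eta8\big)_++\big(\hat N(U(x)B-M)-\tfrac\eta8\big)_+\Big].\tag{5.7}$$

*Step 5: one subproblem succeeds.* Consider a pair $(B,M)$ for which (3.3) and (5.6) hold at $x^*$. Let $\hat v=(\hat x,\hat\tau)$ be the point computed for it. The bracket in (5.7) vanishes at $v^*$, so

$$G(\hat v)\le G(v^*)+\varepsilon .\tag{5.8}$$

By (5.2), $G\ge\varphi_0-1$ on $X$. By (5.1) and (5.4), $G(v^*)+\varepsilon\le\varphi_0+2\beta+3$. So the bracket is at most $\eta/8$ at $\hat v$.

Put $U=U(x^*)B$ and $U'=U(\hat x)B$. Then $\|U'\|\le1$ and $\hat N(U-U')\le3\eta/8$. The columns of $U-U'$ have length at most $2$, so $N(U-U')\le3\eta/8+\eta/2\le\eta$. Thus Theorem 3.4 applies.

Take its normal vector $\omega$ independent of $(\xi,\zeta)$, and define the random shift $t=\tau^*-\hat\tau+B^{-T}\omega$. Then

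$$Y(v^*)=\tau^*+\zeta+B^{-T}U^T\xi,\qquad Y(\hat v)+t=\tau^*+\zeta+B^{-T}(U'^T\xi+\omega).$$

Condition on $\zeta$. We have $Y(v_0)=\tau_0+\zeta+V(x_0)^{1/2}S^T\xi$. Hence the event that $u$ equals a given vertex has, up to a null set, the form $\{S^T\xi\in P\}$ with a $J$-polyhedron $P$.

Apply Theorem 3.4 for each of the $J$ vertices, use $0\le\Theta_u\le\rho$, and integrate over $\zeta$. We obtain

$$\mathbb E\Theta_u(Y(\hat v)+t)\le\mathbb E\Theta_u(Y(v^*))+J\rho\delta=\mathbb E\Theta_u(Y(v^*))+\varepsilon .$$

The shift $t$ is independent of $(\xi,\zeta)$, so we may average (5.5) at $\hat v$ over it. With (5.8) and (5.4) this gives

$$\inf_{|t'|\le\rho}F(\hat x,\hat\tau+t')\le G(v^*)+\mathbb E\Theta_u(Y(v^*))+3\varepsilon\le\varphi+(\beta+7)\varepsilon .$$

*Step 6: selection.* Since $\Phi=\Phi_0+\psi$, the translation estimate of Section 2 shows that $F(x,\cdot)$ is $cR$-Lipschitz for $x\in C$.

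Shift the $\tau$-component of each point computed in Step 4 by every element of an $\varepsilon/(cR)$-net of the ball $\{|t'|\le\rho\}$. Estimate $F$ within $\varepsilon$ at all resulting points, and return the point with the smallest estimate. Its cost is at most $\varphi+(\beta+10)\varepsilon$.

*Step 7: sample sizes.* Use a fresh sample for each of four tasks: Step 2, the cumulants, the function $G$, and Step 6.

The integrands in $F_0$ and $G$ are piecewise linear and convex in $(\tau,U(x))$, with Lipschitz constant at most $3\alpha(1+|\xi|)$. This parameter lies in a ball of radius $cR_1$ in dimension $s(n+1)$. By Proposition 2.3 and Markov's inequality, sample averages of polynomial size reproduce $F_0$ and $G$ on $X$, up to additive constants, within $\theta/8$ and $\varepsilon/4$. Convex minimizations to accuracies $\theta/4$ and $\varepsilon/2$ then give the points required in Steps 2 and 4.

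Each entry of $\kappa_k$ is a fixed polynomial in expectations of monomials of degree at most $d$ in $\xi$. These monomials have means and variances bounded in terms of $d$. In Step 6, $\operatorname{Var}\Phi(Y(v))\le cR^2$. For both tasks, Chebyshev's inequality and a union bound give polynomial sample sizes.

Allow a failure probability of $\frac1{20}$ for each of the four tasks and for (5.6). The total is $\frac14$. Since $n\le(m+1)s$, all counts are at most $(mR)^\gamma$, with $\gamma$ depending only on $(W,q,\mathcal I)$ and $\varepsilon$. $\square$

**Remark 5.2.** The constants $d$ and $\eta$ do not involve $K$, and $c_0$ is at most a constant times $K^d$. With Klartag's earlier bound $K^2=O(\log n)$ [17] in place of Proposition 2.1, the same proof gives a count that is quasi-polynomial in $m$.

If the exponent may depend on $R$, the decomposition also covers nonconvex first stages, for example those with integer variables.

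**Corollary 5.3.** *Assume (A1)–(A4), but let $C$ be any nonempty compact set and $f$ any continuous function. For each set $C_j$ of Corollary 3.5 that meets $C$, let $\hat x_j$ minimize $f+p^T\bar b$ over $C\cap C_j$. Then some $\hat x_j$, with a suitable $t$, is within $cR\sqrt\delta$ of the infimum of $\mathrm P(\mu)$.*

**Proof.** Normalize as in Step 1. Given any feasible $(x,\tau)$, choose $j$ as in Corollary 3.5(ii). Let $\omega$ be independent and centred normal with covariance $V_j-V(\hat x_j)$.

The laws of $U(x)^T\xi$ and $U(\hat x_j)^T\xi+\omega$ are within $3\delta$ in total variation and have second moments at most $2sR^2$. The function

$$y\mapsto\mathbb E[\Phi(\tau+\zeta+y)-\Phi_0(\tau+\zeta)]$$

is bounded in absolute value by $\alpha|y|+\beta$. By Cauchy–Schwarz, its integrals under the two laws differ by at most $cR\sqrt\delta$.

Since $f(\hat x_j)\le f(x)$, we get $\mathbb EF(\hat x_j,\tau+\omega)\le F(x,\tau)+cR\sqrt\delta$. Take $(x,\tau)$ within $R\sqrt\delta$ of the infimum, and a realization of $\omega$ that is no worse than the average. $\square$

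Neither advance trading nor log-concavity can simply be omitted from Theorem 5.1.

**Proposition 5.4.** *In each of the following cases there are a fixed second stage with $s=1$, satisfying (A1) and (A2), and a fixed $\varepsilon>0$ for which finding an $\varepsilon$-optimal solution is NP-hard. In both, $f=0$, $C$ is a cube and $\frac1{16}\le\operatorname{Var}(z-Ax)\le2$ on $C$.*

(i) *The pair $(z,A)$ is normal, and $t$ is fixed at $0$.*

(ii) *The variable $t$ is free, and $(z,A)$ has an explicitly listed finite distribution.*

**Proof.** Take a graph with $m$ vertices and edge set $E$. Let $a^*\ge\frac12$ be the largest fraction of edges in a cut. For a small absolute constant $\varepsilon_0$, it is NP-hard to find a cut with fraction at least $a^*-\varepsilon_0$ [15].

(i) Let $\Phi(b)=\lceil b\rceil$, $p=1$ and $C=[-1,1]^m$. Let $A$ be centred normal with

$$\operatorname{Var}(Ax)=a(x):=\frac1{4|E|}\sum_{ij\in E}(x_i-x_j)^2 .$$

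Let $z$ be independent of $A$ and normal with mean $\frac14$ and variance $1$. The Fourier series of $\lceil b\rceil-b$ gives

$$\mathbb E\lceil z-Ax\rceil=\frac34+\sum_{k\ge1}\frac{\sin(\pi k/2)}{\pi k}\,e^{-2\pi^2k^2(1+a(x))}.$$

In the derivative with respect to $a\in[0,1]$ the first term dominates, so the derivative is at most a negative constant.

The convex function $a(x)$ has maximum $a^*$ on $C$. An $\varepsilon$-optimal $x$ therefore has $a(x)\ge a^*-c\varepsilon$. By convexity, its coordinates can be moved to $\pm1$ one at a time without decreasing $a(x)$. This produces the required cut.

(ii) Let $\Phi(b)=\operatorname{dist}(b,\mathbb Z)$, $p=0$ and $C=[0,1]^m$. With probability $\frac12$ let $(z,A)=0$. Otherwise let $z=\frac12$ and $Ax=x_i-x_j$, for a uniformly chosen oriented edge $ij$.

The function $\Phi$ is even and subadditive, and $\Phi(\frac12-b)=\frac12-\Phi(b)$. Hence the cost of $(x,t)$ is

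$$\tfrac12\Phi(t)+\tfrac12\mathbb E_{ij}\Phi(\tfrac12-x_i+x_j-t)\ \ge\ \tfrac14\big(1-2\,\mathbb E_{ij}\Phi(x_i-x_j)\big).$$

A random half-circle of $\mathbb R/\mathbb Z$ separates $x_i$ and $x_j$ with probability $2\Phi(x_i-x_j)$. So the optimal cost is $(1-a^*)/4$, attained with $t=0$ and $x\in\{0,\frac12\}^m$. For an $\varepsilon$-optimal $(x,t)$, the best of the at most $2m$ half-circle cuts has fraction at least $a^*-4\varepsilon$. $\square$

## 6. Conclusions

A random technology matrix spreads the nonconvexity of integer recourse over all first-stage variables. Under log-concavity and the covariance bounds (A4), polynomially many convex sets suffice to describe it. On each of them, the law of the centred tender is almost determined up to a normal convolution factor (Theorem 3.4, Corollary 3.5).

If the tender can be traded in advance, this factor is a randomized first-stage decision, and proximity replaces it by a bounded one (Propositions 4.1 and 4.2). For a fixed second stage and a convex first stage, the outcome is a scheme with any fixed absolute error whose effort is polynomial in $m$ and $R$ (Theorem 5.1).

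The dependence on $R$ is polynomial in its value, not in its encoding length. The exponent $\gamma$ comes in part from a compactness argument. We give no numerical bound for it and make no claim of practical efficiency. We do not know whether $\gamma$ can be made polynomial in $1/\varepsilon$ while remaining independent of $R$.
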